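\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf Convex Teaming for Coordination with Bounded Rationality\\ Is Tight up to $O(1)$ Links per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team designer must decide which links to build among $N$ agents that play a binary coordination game using log-linear learning. Allowing link weights in $[0,1]$ makes this combinatorial problem convex. This paper determines the worst-case order of the gap between the two problems. On every sparsity pattern, for any given rationality and task difficulty in the coordination range, each weighted team can be replaced by an unweighted one whose stationary probability of coordination is at least as large, and whose number of links exceeds the original total weight by at most $CN$. The constant $C$ is large but absolute. A randomized polynomial-time algorithm attains this bound, up to an arbitrarily small relative loss in probability. For a fixed rationality and target probability, its cost is within a factor $1+O(1/\log N)$ of the optimum. The linear excess cannot be improved in general: there are instances with a gap of order $N$, and parameters for which a sufficiently small linear excess is NP-hard to achieve. We also prove that, with optimized weights, the line is a best tree and the star is a worst one.
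\end{abstract}

\section{Introduction}

Agents with bounded rationality make mistakes, and a designer can compensate by connecting them to one another. Connections are costly, and physical or organizational constraints rule many of them out. The basic design question is then which of the admissible links to build, so that the agents coordinate with a prescribed probability at the least cost. There are exponentially many candidate networks, and the performance of each one is a sum over exponentially many action profiles.

Wang, Anubi and Vasconcelos \cite{WAV} showed that, under log-linear learning (LLL), this problem becomes convex when links carry weights in $[0,1]$. If all links are admissible, they proved that it is optimal to spread the weight uniformly over the complete graph. That solution may have a small total weight, but it connects every pair of agents. It leaves open what the convex program says about networks in which each link is either built or not.

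We show that the convex program determines the cost of the best such network up to a constant number of links per agent. The constant is independent of the number of agents, the sparsity pattern, the rationality and the task difficulty, provided the game is a coordination game and all links have the same price. The resulting network may depend on all of these data. The proof yields an algorithm, and lower bounds show that the linear excess has the right worst-case order.

The main step is a structural property of the stationary distribution. On many links of a network with enough total weight, a disagreement between the endpoints is almost always explained by exactly one of them deviating from a local majority. Weight can therefore be moved among these links at almost no loss, as long as every agent keeps its weighted degree. We prove this with a small \emph{relative} error, which is essential because disagreements are themselves rare in a good team.

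\subsection{Related Literature}

LLL and its stationary distribution are studied in \cite{Blume,MS}. The role of regular graphs in unweighted team design is investigated in \cite{ZV,WAkV}. In particular, \cite{WAkV} poses the design problem with a link budget, points out its combinatorial difficulty, and analyzes it through a small-rationality expansion, a spectral bound and a Gaussian approximation. We are not aware of an earlier bound relating the unweighted problem to the convex program of \cite{WAV}.

The strongest general tool we know for this purpose is one-sided spectral rounding \cite{ALSW,LZ}. Applied to a team of average weighted degree $d$, the result of Lau and Zhou \cite[Theorem 1.8]{LZ} gives an excess of $O(1+\sqrt d)$ links per agent. This excess is unbounded in the regime of interest, since reliable coordination at a fixed rationality requires $d=\Omega(\log N)$. We remove the dependence on $d$. An excess of $O(1)$ links per vertex is known for the smallest $k$-edge-connected spanning subgraph \cite{CT,GGTW}. That problem constrains only the minimum cut, whereas all cuts contribute to the probability of coordination.

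Several ideas in the proof have antecedents. In simple graphs, the nontrivial near-minimum cuts involve few edges \cite{KT,GNT}, and Lemmas \ref{lem:split} and \ref{lem:additive} can be read as a counterpart of this fact for Gibbs distributions. Inequality \eqref{eq:sampling} is a form of the sampling lemma of \cite{KKT}; a related sparsification by contraction is used to sample Ising models in \cite{FGZ}. Rounding by moves within a subspace comes from discrepancy theory \cite{BF,LM}.

\subsection{Notation}

The agents are $[N]=\{1,\dots,N\}$, and $a\in\{0,1\}^N$ is an action profile. A sparsity pattern is the edge set $\cE$ of a simple graph on $[N]$. A \emph{team} is a vector $w\in[0,1]^{\cE}$, and it is \emph{unweighted} if its entries are $0$ or $1$. Its cost is $|w|=\sum_e w_e$, and $w(A)=\sum_{e\in A}w_e$ for $A\subseteq\cE$. The degree of agent $i$ is $D_i=\sum_{e\ni i}w_e$, and $\mathbf L(w)$ is the Laplacian. Logarithms are natural.

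\subsection{Organization}

Section II states the design problems and the known results that we use. Section III proves the rounding theorem and gives the algorithm. Section IV derives consequences and lower bounds. Section V treats trees, and Section VI concludes.

\section{Weighted and Unweighted Teams}

\subsection{The game and log-linear learning}

We use the model of \cite{WAV}. Let $\theta$ be the task difficulty and $t=\theta/N$. Agent $i$ has payoff
\begin{equation}
U_i(a)=a_i\sum_{j:\{i,j\}\in\cE}w_{ij}(a_j-t).
\end{equation}
Throughout, $\theta\in[0,N]$, which is the range in which both unanimous profiles are Nash equilibria. Under LLL with rationality $\beta\in(0,\infty)$, a randomly chosen agent selects each action with probability proportional to $\exp(\beta U_i)$.

Exchanging the two actions replaces $t$ by $1-t$. We therefore assume $t\ge 1/2$, so that the all-zeros profile maximizes the potential. Let $h=t-1/2$. For $e=\{i,j\}$, let $X_e=(a_i-a_j)^2$, and define the loss of $e$ as
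\begin{equation}\label{eq:loss}
\ell_e\Equaldef t(a_i+a_j)-a_ia_j=\tfrac12X_e+h(a_i+a_j).
\end{equation}
Note that $X_e/2\le\ell_e\le1$. The stationary distribution is
\begin{equation}
\mu(a)=\frac{\ee^{-\beta\, w\cdot\ell(a)}}{Z(w)},\qquad
Z(w)=\sum_a \ee^{-\beta\, w\cdot\ell(a)},
\end{equation}
and $\E$ denotes expectation under $\mu$. The \emph{probability of coordination} is $\pi(w)\Equaldef\mu(0,\dots,0)=1/Z(w)$. The function $\Psi=\log Z$ is convex and nonincreasing in each weight, with
\begin{equation}\label{eq:derivatives}
g\Equaldef-\nabla\Psi=\beta\,\E\ell,\qquad
\mathbf H\Equaldef\nabla^2\Psi=\beta^2\operatorname{Cov}(\ell).
\end{equation}
Changing $a_i$ changes $w\cdot\ell$ by at most $D_i$. Conditioning on the other actions thus gives
\begin{equation}\label{eq:pe}
p_e\Equaldef\E X_e\ge\tfrac12\ee^{-\beta D_i},\qquad e\ni i.
\end{equation}

\subsection{Optimization problem}

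Call a target $\alpha\in(0,1)$ \emph{feasible} if some team on $\cE$ has $\pi(w)\ge\alpha$. For such a target, define
\begin{align}
m_{\mathrm w}(\alpha)&\Equaldef\min\{|w|: w\in[0,1]^{\cE},\ \pi(w)\ge\alpha\},\\
m_{\mathrm u}(\alpha)&\Equaldef\min\{|z|: z\in\{0,1\}^{\cE},\ \pi(z)\ge\alpha\}.
\end{align}
The first problem is convex and the second is combinatorial. We also consider the objective of \cite{WAV},
\begin{equation}
f_0(w)=Z(w)+\rho|w|,\qquad\rho>0.
\end{equation}

\begin{remark}
We do not require teams to be connected. If $\cE$ is connected, adding a spanning tree costs fewer than $N$ links and cannot decrease $\pi$. Imposing connectivity, as in \cite{WAV}, therefore adds at most one to the constant $C$ below.
\end{remark}

\subsection{Preliminary results}

We use the following published facts.

\smallskip
\noindent\textbf{(F1) Random-cluster representation} \cite[Chapters 1 and 3]{Grimmett}.
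Add a vertex $o$ whose action is fixed at $0$. Give the edge $\{o,i\}$ the coupling $J_{oi}=\beta hD_i$, and give $e\in\cE$ the coupling $J_e=\beta w_e/2$. By \eqref{eq:loss}, $\beta\,w\cdot\ell$ is the total coupling of the edges whose endpoints disagree. For a set $\omega$ of \emph{open} edges, call its connected components \emph{clusters}, and let
\[
\nu(\omega)\propto 2^{\#\text{clusters}}\prod_{e\in\omega}(\ee^{J_e}-1).
\]
Assigning $0$ to the cluster of $o$ and independent uniform actions to the other clusters produces a sample of $\mu$. Two nonincreasing functions of $\omega$ have nonnegative covariance under $\nu$. Moreover, $\nu$ stochastically dominates the product measure in which $e$ is closed with probability $2/(1+\ee^{J_e})$.

\smallskip
\noindent\textbf{(F2) FKG inequality} \cite{FKG}.
Under $\mu$ conditioned on the actions of any set of agents, two increasing events, or two decreasing events, are nonnegatively correlated.

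\smallskip
\noindent\textbf{(F3) Spectral rounding} \cite{ALSW}.
If $x\in[0,1]^{\cE}$ and $|x|$ is an integer of at least $180N$, one can find in polynomial time an unweighted $z$, supported on the support of $x$, with $|z|\le|x|$ and $\mathbf L(z)\succeq\frac12\mathbf L(x)$. This is the statement in \cite[Theorem 1.5]{LZ} with $\epsilon=1/6$, applied on the range of $\mathbf L(x)$.

\smallskip
\noindent\textbf{(F4) Approximate counting} \cite{JS}.
The partition function of a zero-field Ising model with nonnegative couplings has a fully polynomial randomized approximation scheme. By the construction in (F1), this applies to $Z(w)$ for all $w\ge0$.

\section{Main Results}

Fix the constants $k=128$, $K=10^6$ and $C=14K$. We have not tried to optimize them.

\begin{theorem}\label{thm:main}
Let $\cE$ be any sparsity pattern, $\beta>0$ and $\theta\in[0,N]$. For every $w\in[0,1]^{\cE}$ there exists $z\in\{0,1\}^{\cE}$ such that
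\begin{equation}
\pi(z)\ge\pi(w)\qquad\text{and}\qquad|z|\le|w|+CN.
\end{equation}
Consequently, for every feasible $\alpha$,
\begin{equation}
m_{\mathrm w}(\alpha)\le m_{\mathrm u}(\alpha)\le m_{\mathrm w}(\alpha)+CN.
\end{equation}
\end{theorem}

\smallskip
The proof rests on three lemmas, in which the team $w$ is fixed.

\subsection{Neighborhoods rarely split evenly}

\begin{lemma}\label{lem:split}
There is a set of links, called \emph{firm}, with the following properties.

(i) The other links have total weight at most $514(64+12/\beta)N$.

(ii) Let $Y$ be a set of $2k$ agents, each of degree at least $D$, that lies in a connected subgraph formed by at most $2k+1$ firm links. Then
\[
\mu\Big(\sum_{i\in Y}a_i=k\Big)\le\ee^{-4\beta D}.
\]
\end{lemma}

\smallskip
\begin{proof}
We tilt $\nu$ in favor of fragmentation, and select the links whose endpoints stay together in spite of the tilt.

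Call $e\in\cE$ \emph{split} if its endpoints lie in different clusters. Let $\chi(\omega)$ be the total weight of the split links. We first show that
\begin{equation}\label{eq:sampling}
\E_\nu\,\ee^{\beta\chi/8}\le2^N.
\end{equation}
The function $\chi$ is nonincreasing, and $2/(1+\ee^{J})\le\ee^{-J/2}$. By (F1), it suffices to prove the bound when the edges at $o$ are closed and each $e\in\cE$ is closed independently with probability $\ee^{-\beta w_e/4}$. This is the state at time $1$ of a process in which $e$ opens at rate $\beta w_e/4$. Clusters merge at total rate $\beta\chi/4$, and this rate never increases. Its value at time $1$ is therefore at most its integral over all times. That integral is a sum of independent unit exponential variables, one for each of the at most $N-1$ mergers. A unit exponential $\xi$ satisfies $\E\ee^{\xi/2}=2$, so \eqref{eq:sampling} follows.

For a cluster $S$, let $\phi(S)$ be the sum of the $k$ largest degrees of agents in $S$, or of all their degrees if there are fewer than $k$. Define
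\[
T(\omega)\Equaldef\frac{\beta}{32}\sum_S\phi(S),\qquad
\tilde\nu(\omega)\propto\ee^{T(\omega)}\nu(\omega).
\]
Since weights are at most one, the degree of $i\in S$ is at most $|S\cap[N]|$ plus the weight of its split links. Hence $\sum_S\phi(S)\le kN+2\chi$, that is,
\[
0\le T\le4\beta N+\beta\chi/16.
\]
Jensen's inequality and \eqref{eq:sampling} give
\begin{align*}
\frac{\beta}{16}\E_{\tilde\nu}\chi
&\le\log\E_{\tilde\nu}\,\ee^{\beta\chi/16}
\le\log\E_\nu\,\ee^{T+\beta\chi/16}\\
&\le4\beta N+N\log2.
\end{align*}
Thus $\E_{\tilde\nu}\chi\le(64+12/\beta)N$. Declare $e$ firm if it is split with $\tilde\nu$-probability at most $1/(4k+2)=1/514$. This proves (i).

For (ii), define
\[
T_Y(\omega)\Equaldef\frac{\beta D}{32}\sum_S\min\{|S\cap Y|,k\}.
\]
We claim that $T-T_Y$ is nonincreasing in $\omega$. With $V_s=\{i:D_i\ge s\}$, we have
\[
\phi(S)=\int_0^\infty\min\{|S\cap V_s|,k\}\,ds.
\]
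By concavity,
\[
\Delta(n,n')=\min\{n,k\}+\min\{n',k\}-\min\{n+n',k\}
\]
is nonnegative and nondecreasing in each argument. When clusters $S$ and $S'$ merge, $T$ falls by
\[
\frac{\beta}{32}\int_0^\infty\Delta(|S\cap V_s|,|S'\cap V_s|)\,ds,
\]
while $T_Y$ falls by $\frac{\beta D}{32}\Delta(|S\cap Y|,|S'\cap Y|)$. The claim follows because $Y\subseteq V_s$ for $s\le D$.

Let $\mathcal U$ be the event that $Y$ lies in one cluster. Let $\mathcal B$ be the decreasing event that no cluster contains more than $k$ members of $Y$. These events are disjoint, and a union bound over the firm links gives $\tilde\nu(\mathcal U)\ge1/2\ge\tilde\nu(\mathcal B)$. Also, $T_Y=4\beta D$ on $\mathcal U$ and $T_Y=8\beta D$ on $\mathcal B$. Applying (F1) to $G=\ee^{T-T_Y}$ and $1_{\mathcal B}$, we obtain
\begin{align*}
\ee^{8\beta D}\,\nu(\mathcal B)\,\E_\nu G
&\le\E_\nu[\ee^T1_{\mathcal B}]\\
&\le\E_\nu[\ee^T1_{\mathcal U}]\le\ee^{4\beta D}\,\E_\nu G.
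\end{align*}
Hence $\nu(\mathcal B)\le\ee^{-4\beta D}$. Actions are constant on clusters, so an even split of the actions in $Y$ implies $\mathcal B$.
\end{proof}

\subsection{Disagreements are almost additive}

\begin{lemma}\label{lem:additive}
Let $A\subseteq\cE$ satisfy $w(A)\ge\Lambda N$, where $\Lambda\ge K$. There are a set $A'\subseteq A$ of at least $KN/4$ links and functions $b_1,\dots,b_N$ of the action profile such that
\begin{equation}\label{eq:additive}
\E(X_e-b_i-b_j)^2\le\ee^{1-\beta\Lambda/K}\,p_e
\end{equation}
for every $e=\{i,j\}\in A'$.
\end{lemma}

\smallskip
\begin{proof}
If $\beta\Lambda\le K$, take $A'=A$ and $b_i=0$. Assume from now on that $\beta\Lambda>K$. We obtain $A'$ by three rounds of deletions.

\emph{First round.} Delete the links that are not firm. By Lemma \ref{lem:split}(i), their weight is at most $514\cdot76\,\Lambda N/K<\Lambda N/4$. Delete also the links that touch an agent of degree below $\Lambda/4$, which weigh at most $\Lambda N/4$. The remaining set $A_1$ has weight at least $\Lambda N/2$, so it has at least $KN/2$ links. Degrees always refer to the whole team $w$.

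\emph{Second round.} Let $R_i$ consist of the $k^2$ neighbors of $i$ in $A_1$ with the largest degrees, or of all these neighbors if there are fewer. Delete every link $\{i,j\}$ with $j\in R_i$, and call the remaining set $A_2$. At most $k^2N$ links are deleted. If $\{i,j\}\in A_2$, then $|R_i|=|R_j|=k^2$, and all members of $R_i\cup R_j$ have degree at least $\min\{D_i,D_j\}$.

\emph{Third round.} For each $i$ with $|R_i|=k^2$, partition $R_i$ into $k$ blocks of size $k$. Each block $B$ and action $x$ define a \emph{deviation event} of $i$,
\[
\mathcal D=\{a_i=x,\ a_r=1-x\text{ for all }r\in B\}.
\]
There are $2k$ such events. Let $\varepsilon_i=\ee^{-2\beta D_i/k}$. If $\mu(\mathcal D)>\ee^{-2\beta D_i}$, call $j$ a \emph{follower} of $\mathcal D$ when
\[
\{i,j\}\in A_2,\quad D_j\ge D_i,\quad\mu(a_j=x\mid\mathcal D)>\varepsilon_i.
\]
Suppose that $\mathcal D$ had $k$ followers. By (F2), the probability that $\mathcal D$ occurs and all of them play $x$ would exceed
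\[
\ee^{-2\beta D_i}\varepsilon_i^k=\ee^{-4\beta D_i}.
\]
These followers and the block $B$ are $2k$ distinct agents of degree at least $D_i$, joined to $i$ by firm links, and their actions would be evenly split. This contradicts Lemma \ref{lem:split}(ii). Each event therefore has fewer than $k$ followers. Delete the links from every $i$ to the followers of its events. The remaining set $A'$ has at least $(K/2-3k^2)N\ge KN/4$ links.

\emph{The estimate.} Let $M_i$ be the majority action in $R_i$, with ties resolved as $0$, and set
\[
b_i\Equaldef1\{a_i\ne M_i\}.
\]
Fix $e=\{i,j\}\in A'$ with $D=D_i\le D_j$. Let $\mathcal G$ be the event that one of the actions is played by fewer than $k$ members of $R_i\cup R_j$. If $\mathcal G$ fails, some $2k$ members of $R_i\cup R_j$ are evenly split. They are connected through $e$ and $2k$ further firm links. Lemma \ref{lem:split}(ii), the bound $\binom{2k^2}{2k}\le(\ee k)^{2k}<\ee^{1500}$, and \eqref{eq:pe} give
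\begin{equation}\label{eq:Gc}
\mu(\mathcal G^c)\le\ee^{1500-4\beta D}\le2\ee^{1500}\varepsilon_i\,p_e.
\end{equation}

On $\mathcal G$ we have $M_i=M_j$, and so $X_e-b_i-b_j=-2b_ib_j$. Moreover, at least one of the $k$ blocks of $R_i$ plays $M_i$ unanimously. If $b_ib_j=1$ on $\mathcal G$, then some deviation event $\mathcal D$ of $i$ occurs together with $a_j=a_i$. For every such event,
\begin{equation}\label{eq:dev}
\mu(\mathcal D,\ a_j=a_i)\le2\varepsilon_i\,p_e.
\end{equation}
Indeed, if $\mu(\mathcal D)\le\ee^{-2\beta D}$, this follows from \eqref{eq:pe}. Otherwise, since $j$ is not a follower and $\varepsilon_i\le1/2$, the left side is at most $\varepsilon_i\mu(\mathcal D)\le2\varepsilon_i\mu(\mathcal D,a_j\ne a_i)$.

We always have $|X_e-b_i-b_j|\le2$. Combining \eqref{eq:Gc} and \eqref{eq:dev} with $D\ge\Lambda/4$ yields
\begin{align*}
\E(X_e-b_i-b_j)^2&\le4(2\ee^{1500}+4k)\,\varepsilon_i\,p_e\\
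&\le\ee^{1503-\beta\Lambda/256}\,p_e.
\end{align*}
This implies \eqref{eq:additive}, because $\beta\Lambda>K=10^6$.
\end{proof}

\smallskip
Additivity gives a direction in which $\Psi$ is almost flat.

\begin{lemma}\label{lem:direction}
Let $A$ and $\Lambda$ be as in Lemma \ref{lem:additive}, and let $\gamma=\beta\ee^{1-\beta\Lambda/K}$. Then $\gamma\le1$. For any $u,v\in\mathbb R^{\cE}$ there is a Euclidean unit vector $y$, supported on $A$, such that
\begin{equation}\label{eq:constraints}
u\cdot y=v\cdot y=0,\qquad\sum_{e\ni i}y_e=0\ \text{ for all }i,
\end{equation}
and
\begin{equation}\label{eq:flat}
y^{\mathsf T}\mathbf Hy\le\gamma\sum_eg_ey_e^2.
\end{equation}
\end{lemma}

\smallskip
\begin{proof}
The inequality $x\ee^{1-x}\le1$ gives $\gamma\le K/\Lambda\le1$. Let $r_e=X_e-b_i-b_j$ for $e=\{i,j\}\in A'$, and let $\delta=\gamma/\beta$. Equip $\mathbb R^{A'}$ with the inner product $\sum_ep_ey_ey'_e$. By \eqref{eq:additive}, the positive semidefinite form $y\mapsto\E(y\cdot r)^2$ has trace at most $\delta|A'|$.

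The constraints \eqref{eq:constraints} define a subspace of dimension at least $|A'|-N-2\ge|A'|/2$. Averaging over an orthonormal basis of this subspace, we find a nonzero $y$ in it with
\[
\E(y\cdot r)^2\le2\delta\sum_ep_ey_e^2.
\]
Since $y$ sums to zero at each agent, \eqref{eq:loss} gives $y\cdot\ell=\frac12\,y\cdot X=\frac12\,y\cdot r$. Using $p_e\le2\E\ell_e$, we get
\[
\operatorname{Var}(y\cdot\ell)\le\tfrac14\E(y\cdot r)^2\le\delta\sum_ey_e^2\,\E\ell_e.
\]
Multiply by $\beta^2$ and normalize $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We measure the distance from being unweighted by
\[
Q(w)\Equaldef\sum_ew_e(1-w_e).
\]
The first stage reduces $Q$ to $O(N)$, and the second rounds what is left.

\emph{First stage.} Fix a step size $0<s\le1/(10N)$, and repeat the following while $Q=Q(w)\ge2KN$. Let $A=\{e:2s\le w_e\le1-2s\}$. The other links contribute at most $2s|\cE|\le N$ to $Q$, so $w(A)\ge Q/2$. Apply Lemma \ref{lem:direction} to the current team with $\Lambda=Q/(2N)$, $u=g$ and $v=\nabla Q$. Here
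\[
\gamma=\gamma(Q)=\beta\ee^{1-\beta Q/(2KN)}.
\]
Replace $w$ by $w'$, where
\begin{equation}\label{eq:step}
w'_e=w_e+sy_e+\tfrac12\gamma s^2y_e^2.
\end{equation}
Only links in $A$ move, and each moves by at most $2s$. Hence $w'\in[0,1]^{\cE}$. Since $\sum_ey_e=0$,
\begin{equation}\label{eq:coststep}
|w'|-|w|=\tfrac12\gamma s^2.
\end{equation}
Since $\nabla Q\cdot y=0$ and $\gamma\le1$,
\begin{align}
Q(w')-Q(w)&=\nabla Q\cdot(w'-w)-\|w'-w\|_2^2\notag\\
&\le\tfrac12s^2-(1-s/2)^2s^2\le-\tfrac13s^2.\label{eq:Qstep}
\end{align}
The partial derivatives of $\Psi$ of order $n\le3$ are $O(\beta^n)$, uniformly in $w$, because they are $\pm\beta^n$ times joint cumulants of variables in $[0,1]$. Taylor's theorem, $g\cdot y=0$ and \eqref{eq:flat} give
\begin{align}
\Psi(w')-\Psi(w)&\le\frac{s^2}{2}\Big(y^{\mathsf T}\mathbf Hy-\gamma\sum_eg_ey_e^2\Big)+\Gamma s^3\notag\\
&\le\Gamma s^3,\label{eq:Psistep}
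\end{align}
where $\Gamma$ is a fixed polynomial in $N$ and $\beta$.

By \eqref{eq:Qstep}, the stage ends within $N^2/s^2$ steps, so $\Psi$ increases by at most $\Gamma N^2s$ in total. The function $\gamma(\cdot)$ is decreasing. By \eqref{eq:coststep} and \eqref{eq:Qstep}, one step therefore costs at most $\frac32\int_{Q(w')}^{Q(w)}\gamma(q)\,dq$. The total added cost is at most
\[
\frac32\int_0^\infty\gamma(q)\,dq=3\ee KN\le9KN,
\]
which does not depend on $\beta$.

\emph{Second stage.} Now $Q<2KN$. Round every weight above $1/2$ up to one. Let $F=\{e:0<w_e\le1/2\}$, let $x$ be the restriction of $w$ to $F$, and put $m_0=\lceil2|x|\rceil+180N$. If $|F|\le m_0$, keep all links of $F$. Otherwise, increase the entries of $2x$ within $[0,1]^F$ until their sum is $m_0$, and apply (F3).

In both cases, $x$ is replaced by an unweighted $x'$ with $|x'|\le m_0$ and $\mathbf L(x')\succeq\mathbf L(x)$. By \eqref{eq:loss},
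\[
x\cdot\ell(a)=\tfrac12a^{\mathsf T}\mathbf L(x)a+h\sum_i\mathbf L(x)_{ii}\,a_i,
\]
so this stage does not increase $\Psi$. Its added cost is at most
\[
\sum_e\min\{w_e,1-w_e\}+181N\le2Q+181N.
\]

In terms of the original team $w$, we have obtained an unweighted $z$ with
\begin{equation}\label{eq:output}
\begin{aligned}
|z|&\le|w|+(13K+181)N,\\
\Psi(z)&\le\Psi(w)+\Gamma N^2s.
\end{aligned}
\end{equation}
There are finitely many unweighted teams, so one of them satisfies \eqref{eq:output} for arbitrarily small $s$. This team has $\Psi(z)\le\Psi(w)$. \hfill$\blacksquare$

\subsection{Computing the team}

\begin{theorem}\label{thm:algorithm}
There is a randomized algorithm that, given $\cE$, $\beta>0$, $\theta\in[0,N]$, a feasible $\alpha$ and $\epsilon\in(0,1)$, returns with probability at least $3/4$ an unweighted team $z$ such that
\[
\pi(z)\ge(1-\epsilon)\alpha\qquad\text{and}\qquad|z|\le m_{\mathrm w}(\alpha)+CN.
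\]
Its running time is polynomial in $N$, $\beta$, $1/\epsilon$ and the input length.
\end{theorem}

\smallskip
\begin{proof}
By (F4), we can estimate $\Psi$ to any inverse-polynomial additive error. The same holds for $g$ and $\mathbf H$, by forward differences and the derivative bounds above. Taking medians of repeated estimates, all of the polynomially many estimates below are accurate with probability at least $3/4$.

For each integer $0\le m\le|\cE|$, use projected gradient descent to minimize the convex function $\Psi$ over $\{w\in[0,1]^{\cE}:|w|\le m\}$ to within $\epsilon/8$. This takes polynomial time, since the diameter and the gradients are polynomially bounded. Estimate each value to within $\epsilon/8$, and select the least $m$ whose estimate is at most $\log(1/\alpha)+\epsilon/4$. The selected team satisfies $|w|\le m_{\mathrm w}(\alpha)+1$ and $\Psi(w)\le\log(1/\alpha)+\epsilon/2$.

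Run the first stage with estimates $\hat g$ and $\hat{\mathbf H}$ of entrywise error at most $s^2$. Set $u=\hat g$. Among unit vectors supported on $A$ that satisfy \eqref{eq:constraints}, choose $y$ to minimize the quadratic form of $\hat{\mathbf H}-\gamma\operatorname{diag}(\hat g)$ to within $s^2$. This is an eigenvector computation. Lemma \ref{lem:direction} holds for arbitrary $u$, so \eqref{eq:flat} is met up to $O(N^2s^2)$, and $|g\cdot y|\le Ns^2$. Thus \eqref{eq:Psistep} remains valid with a larger polynomial $\Gamma$, while \eqref{eq:coststep} and \eqref{eq:Qstep} are unchanged.

Take $s=\min\{1/(10N),\epsilon/(2\Gamma N^2)\}$ and finish with the second stage. By \eqref{eq:output}, $\pi(z)\ge\ee^{-\epsilon}\alpha$ and $|z|\le m_{\mathrm w}(\alpha)+CN$.
\end{proof}

\section{Asymptotic Trade-offs and Lower Bounds}

\subsection{Cost and rationality}

At a fixed rationality, the excess in Theorem \ref{thm:main} is a vanishing fraction of the optimal cost. Alternatively, it can be paid for with rationality instead of links.

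\begin{corollary}\label{cor:tradeoff}
The following hold uniformly over sparsity patterns and $\theta\in[0,N]$.

(i) For fixed $\beta$ and $\alpha\in(0,1)$, whenever $\alpha$ is feasible,
\[
m_{\mathrm u}(\alpha)\le\big(1+O(1/\log N)\big)\,m_{\mathrm w}(\alpha).
\]
The cost of the team in Theorem \ref{thm:algorithm} obeys the same bound.

(ii) For fixed $\beta$ and $\rho$, the minimum of $f_0$ over unweighted teams is within a factor $1+O(1/\log N)$ of its minimum over all teams.

(iii) Let $|w|\le m$, where $m>CN$. Some unweighted team with at most $m$ links, operating at rationality $\beta/(1-CN/m)$, coordinates with at least the probability of $w$ at rationality $\beta$.
\end{corollary}

\smallskip
\begin{proof}
Since $\ell_e\le a_i+a_j$, we have $Z(w)\ge\prod_i(1+\ee^{-\beta D_i})$. Jensen's inequality gives $\Psi(w)\ge\frac N2\ee^{-2\beta|w|/N}$, that is,
\[
|w|\ge\frac{N}{2\beta}\log\frac{N}{2\Psi(w)}.
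\]
Hence $m_{\mathrm w}(\alpha)=\Omega(N\log N)$, which proves (i). Every team has either $\Psi(w)\ge\sqrt N/2$ or $|w|\ge N\log N/(4\beta)$. So $\min f_0=\Omega(N\log N)$, while rounding adds at most $C\rho N$ to $f_0$. This proves (ii). For (iii), note that $\pi$ depends on $\beta$ and $w$ only through $\beta w$. Apply Theorem \ref{thm:main} to $(1-CN/m)w$ at the larger rationality.
\end{proof}

\subsection{The linear excess is necessary}

\begin{theorem}\label{thm:lower}
(i) Let $\cE$ be complete, $\beta\in(0,1]$ and $t\in[1/2,1]$. For all sufficiently large $N$, depending on $\beta$, there is a feasible $\alpha$ with
\[
m_{\mathrm u}(\alpha)\ge m_{\mathrm w}(\alpha)+N/300.
\]

(ii) There is a constant $c>0$ with the following property. Fix a rational $t\in(1/2,1)$ and a sufficiently large rational $\beta$, depending on $t$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, for every pattern and feasible $\alpha$, an unweighted $z$ with $\pi(z)\ge\alpha/2$ and $|z|\le m_{\mathrm u}(\alpha)+cN$.
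\end{theorem}

\smallskip
\begin{proof}
(i) Take $w_e=1/(\beta(N-1))$ for all $e$, so that $\beta|w|=N/2$, and let $\alpha=\pi(w)$. Let $\mathcal H$ denote binary entropy. Grouping profiles by their number of ones gives
\begin{equation}\label{eq:mf}
\Psi(w)\le\log(N+1)+N\mathcal H(p)-N\lambda/2,
\end{equation}
where $\lambda=2tp-p^2$ and $p\in(0,1)$ maximizes the right side. At the maximum, $\log\frac{1-p}{p}=t-p\in[-1,1]$. Therefore $\sigma=p(1-p)\ge1/6$ and $\sigma\le\lambda\le1$.

Ruozzi \cite{Ruozzi} proved that the Bethe approximation is a lower bound on the partition function of a binary model with log-supermodular factors. Here it states that, for any unweighted $z$ and any distribution $\tau$ on $\{0,1\}^2$ whose two marginals have mean $p$,
\[
\Psi(z)\ge N\mathcal H(p)-|z|\big(I(\tau)+\beta\,\E_\tau\ell_e\big),
\]
where $I$ is mutual information. Choose $\tau$ with covariance $\zeta=\beta\sigma^2/2\le\sigma$. Then $\E_\tau\ell_e=\lambda-\zeta$. Bounding relative entropy by the chi-squared divergence gives $I(\tau)\le\zeta^2/\sigma^2$. Hence
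\[
\Psi(z)\ge N\mathcal H(p)-\beta|z|(\lambda-\beta/144).
\]
If $\Psi(z)\le\Psi(w)$, comparison with \eqref{eq:mf} yields
\[
(|z|-|w|)\Big(\lambda-\frac{\beta}{144}\Big)\ge\frac{N}{288}-\frac{\log(N+1)}{\beta}.
\]
Since $0<\lambda-\beta/144\le1$ and $m_{\mathrm w}(\alpha)\le|w|$, part (i) follows.

(ii) Let $\kappa$ be the maximum number of vertex-disjoint three-vertex paths in a graph. By \cite{Kann,ALMSS}, there are constants $d$ and $\eta>0$ for which finding $(1-\eta)\kappa$ such paths is NP-hard in graphs of maximum degree $d$. Take such a graph as the pattern, after discarding its components with fewer than three vertices. Set $c=\eta/(6+12d)$.

Removing a maximum packing leaves components of size at most two, each adjacent to the packing. So $N\le(3+6d)\kappa$. Attaching these components to the paths gives a spanning forest $z_0$ with $N-\kappa$ links, all of whose trees have at least three vertices.

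Let $S$ be a nonempty connected vertex set of $z_0$. By \eqref{eq:loss}, the profile $1_S$ has total loss at least $h|S|$. Its loss is at least $t$ if a link leaves $S$, and at least $4h$ otherwise. Put $q=\min\{t,4h\}$, and note that $q>2h$. The loss of a profile is additive over the components of its support, so
\[
Z(z_0)\le\prod_S\big(1+\ee^{-\beta\max\{h|S|,q\}}\big).
\]
There are at most $N(\ee d)^n$ connected sets of size $n$. Hence $\Psi(z_0)\le BN\ee^{-\beta q}$ for large $\beta$, where $B$ depends only on $d$ and $t$. The target $\alpha=\exp(-BN\ee^{-\beta q})$ is thus feasible, and $m_{\mathrm u}(\alpha)\le N-\kappa$.

Suppose that $z$ is as in the statement. Each of its components contributes a nonnegative amount to $\Psi(z)$. A component of size at most two contributes at least $\log(1+\ee^{-2h\beta})\ge\frac12\ee^{-2h\beta}$. The number of such components is therefore at most
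\[
2BN\ee^{-\beta(q-2h)}+2\ee^{2h\beta}\le cN,
\]
once $\beta$ and then $N$ are large. In total, $z$ has at least $N-|z|\ge\kappa-cN$ components. At least $\kappa-2cN\ge(1-\eta)\kappa$ of them contain a three-vertex path, which solves the NP-hard problem.
\end{proof}

\section{Extensions}

Theorem \ref{thm:main} says nothing about the sparsest connected patterns, namely trees. Computations with five agents in \cite{WAV} ranked the line first and the star last, and a rigorous analysis was left open. This ranking holds for all trees and all parameters in our range.

The proof uses the inverse of Csikv\'ari's tree shift \cite{Csikvari}. With identical weights on all links, related comparisons appear in \cite{CL}, and the extremality of the star follows from \cite{Sidorenko}. Convexity lets us handle unequal weights.

\begin{theorem}\label{thm:trees}
Let $\beta>0$, $\theta\in[0,N]$ and $m\ge0$. For a tree $\mathcal T$ on $N$ agents, let $\pi^\star(\mathcal T)$ be the maximum of $\pi(w)$ over teams on $\mathcal T$ with $|w|\le m$. Then
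\[
\pi^\star(\mathrm{star})\le\pi^\star(\mathcal T)\le\pi^\star(\mathrm{line}).
\]
For every $\rho>0$, the minima of $f_0$ satisfy the reverse inequalities.
\end{theorem}

\smallskip
\begin{proof}
Consider a weighted tree that consists of a path from $i$ to a leaf $j$, together with two branches rooted at $i$, each containing at least one link. A \emph{shift} moves the root of the second branch to $j$. We show that the path can be reweighted after a shift so that the cost is unchanged and $Z$ does not increase.

Summing over the non-root actions of branch $r\in\{1,2\}$ gives a factor $Z_r\exp(-\varphi_ra_{\mathrm{root}})$. Here $\varphi_r\ge0$, because by (F1) the root plays $1$ with probability at most $1/2$ in the game on that branch alone. For path weights $x$, define
\[
F(x,\varphi,\varphi')=\log\sum_a\exp\big(-\beta\,x\cdot\ell(a)-\varphi a_i-\varphi'a_j\big),
\]
where the sum runs over the actions on the path. This function is jointly convex. Let $\bar x$ be $x$ in reverse order, and let $\varphi=\varphi_1+\varphi_2$. Then $F(x,\varphi,0)=F(\bar x,0,\varphi)$. Choose $\lambda\in[0,1]$ with $\lambda\varphi=\varphi_1$. Convexity gives
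\[
F\big(\lambda x+(1-\lambda)\bar x,\varphi_1,\varphi_2\big)\le F(x,\varphi,0).
\]
Up to the common term $\log(Z_1Z_2)$, these are the values of $\Psi$ after and before the shift. The new path weights lie in $[0,1]$ and have the same sum.

Every tree other than the line admits a shift, and a shift removes one leaf. Every tree other than the star has a link between two non-leaves, and so results from a shift, along that link, of a tree with one more leaf. Sequences of shifts therefore lead from the star to $\mathcal T$ and from $\mathcal T$ to the line.
\end{proof}

\section{Conclusions}

For binary coordination under LLL, the convex teaming program determines the least number of links needed for a given stationary probability of coordination, up to $O(1)$ links per agent. This holds on every sparsity pattern and at every rationality, and the order is optimal in the worst case. The constant in our proof is very large, so the guarantee is asymptotic. We have not addressed the time that LLL needs to approach stationarity. It remains open whether a single unweighted team with $O(N)$ excess links can match a given weighted team at all rationality levels simultaneously.

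\begin{thebibliography}{99}

\bibitem{WAV} Z. Wang, O. M. Anubi, and M. M. Vasconcelos, ``Optimal teaming for coordination with bounded rationality via convex optimization,'' arXiv:2504.04290, 2025.

\bibitem{Blume} L. E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol. 5, 1993.

\bibitem{MS} J. R. Marden and J. S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games Econ. Behav.}, vol. 75, 2012.

\bibitem{ZV} Y. Zhang and M. M. Vasconcelos, ``On the role of network structure in learning to coordinate with bounded rationality,'' in \emph{Proc. IEEE CDC}, 2024.

\bibitem{WAkV} Z. Wang, E. Akyol, and M. M. Vasconcelos, ``Learning to coordinate over networks with bounded rationality,'' arXiv:2604.07751, 2026.

\bibitem{ALSW} Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, ``Near-optimal discrete optimization for experimental design: A regret minimization approach,'' \emph{Math. Program.}, vol. 186, 2021.

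\bibitem{LZ} L. C. Lau and H. Zhou, ``A spectral approach to network design,'' arXiv:2003.07810, 2020.

\bibitem{CT} J. Cheriyan and R. Thurimella, ``Approximating minimum-size $k$-connected spanning subgraphs via matching,'' \emph{SIAM J. Comput.}, vol. 30, 2000.

\bibitem{GGTW} H. N. Gabow, M. X. Goemans, \'E. Tardos, and D. P. Williamson, ``Approximating the smallest $k$-edge connected spanning subgraph by LP-rounding,'' \emph{Networks}, vol. 53, 2009.

\bibitem{KT} K. Kawarabayashi and M. Thorup, ``Deterministic edge connectivity in near-linear time,'' \emph{J. ACM}, vol. 66, 2019.

\bibitem{GNT} M. Ghaffari, K. Nowicki, and M. Thorup, ``Faster algorithms for edge connectivity via random 2-out contractions,'' in \emph{Proc. ACM-SIAM SODA}, 2020.

\bibitem{KKT} D. R. Karger, P. N. Klein, and R. E. Tarjan, ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{J. ACM}, vol. 42, 1995.

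\bibitem{FGZ} W. Feng, H. Guo, and Y. Zhang, ``An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models,'' arXiv:2609.26197, 2026.

\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.

\bibitem{LM} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015.

\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol. 22, 1971.

\bibitem{JS} M. Jerrum and A. Sinclair, ``Polynomial-time approximation algorithms for the Ising model,'' \emph{SIAM J. Comput.}, vol. 22, 1993.

\bibitem{Ruozzi} N. Ruozzi, ``The Bethe partition function of log-supermodular graphical models,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2012.

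\bibitem{Kann} V. Kann, ``Maximum bounded $H$-matching is MAX SNP-complete,'' \emph{Inform. Process. Lett.}, vol. 49, 1994.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{Csikvari} P. Csikv\'ari, ``On a poset of trees,'' \emph{Combinatorica}, vol. 30, 2010.

\bibitem{CL} P. Csikv\'ari and Z. Lin, ``Graph homomorphisms between trees,'' \emph{Electron. J. Combin.}, vol. 21, 2014.

\bibitem{Sidorenko} A. Sidorenko, ``A partially ordered set of functionals corresponding to graphs,'' \emph{Discrete Math.}, vol. 131, 1994.

\end{thebibliography}

\end{document}
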